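# Projection–Consensus Algorithms for Strictly Feasible Coupling Constraints Are Scale-Free Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projection–consensus algorithms solve sparsely coupled convex feasibility problems at a cost per agent and per round that does not grow with the network. This paper determines when the same holds for the number of rounds. We assume that some solution satisfies every constraint with margin $r$, that every initial value is within $\kappa r$ of it, that updates recur at bounded intervals with nondegenerate relaxations and doubly stochastic weights, and that an $\ell$-hop neighborhood contains $O(\ell^d)$ agents. For $d\le3$, every agent is proved to converge exponentially, with rate and prefactor independent of the number $m$ of agents. For $d>3$ and large $\kappa$, every network of dimension exactly $d$ carries linear inequalities that require $\Omega(\kappa^2m)$ rounds, which is tight up to a logarithm. For $d<3$, the worst case over all network sizes is $\kappa^{6/(3-d)}$ rounds up to logarithmic factors. For $d=3$, it is exponential in a power of $\kappa$. If the agents know a bound on their initial errors, a clipping step makes the synchronous algorithm size-independent for every $d$.**

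***Index Terms*—Convex feasibility problem, sparsely coupled constraints, convergence rate, critical dimension, branched transport**

## I. Introduction

In a convex feasibility problem (CFP) with coupling constraints, each agent owns a variable and a convex constraint that involves a few neighboring variables. Xiao, Liu and Hu [1] proposed four algorithms for this problem, two synchronous and two asynchronous. An agent stores only the variables occurring in its constraint, projects them onto that constraint, and averages copies with its neighbors. Related synchronous schemes appear in [2], [3].

These methods are meant for large networks, and a single round indeed costs an agent the same whatever the network size $m$. Their known iteration bounds, however, grow with $m$. Under an interior point condition, [1] proves exponential convergence of the unrelaxed synchronous algorithm and leaves the characterization of the rates for future work. If each constraint has margin $r$ and each initial error is at most $\kappa r$, that proof gives a time constant of order $\kappa^2m$. The analyses in [3]–[6] likewise rest on a regularity constant of the whole system. It is thus unclear whether sparsity makes an agent's total work independent of $m$.

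Size-independent guarantees are available in other settings. The locality results of [7], [8] use strong convexity and well-conditioned equality constraints. The scheme of [9] approximates max–min linear programs on graphs of slow growth by collecting and solving local subproblems. None of them describes the iterations of [1], where constraints remain private and the limit depends on the trajectory. The difficulty is that projections decrease the total squared error but may concentrate it on a few agents.

This paper shows that the answer is decided by the growth exponent $d$ of the network, and that the critical value is three. The table gives the worst-case number of rounds needed to bring every constraint violation and disagreement down to $r$. It assumes a $d$-dimensional network, large $\kappa$, and updates at bounded intervals. Logarithmic factors are omitted.

| Dimension | Lower bound | Upper bound |
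|---|---|---|
| $1\le d<3$ | $\min\{\kappa^2m,\ \kappa^{6/(3-d)}\}$ | the same |
| $d=3$ | $\kappa^2\min\{m,\ e^{c\kappa^{2/3}}\}$ | $\kappa^2\min\{m,\ e^{C\kappa^2\log^2\kappa}\}$ |
| $d>3$ | $\kappa^2m$ | the same |

The proofs adapt several classical ideas. Error bounds are obtained by shrinking toward an interior point [4], [6]. Estimates are localized by exponential weights in an adapted metric, following Agmon [10]. Here the metric is built from the trajectory itself. Displacements are compared with the loss of squared norm, as was done for subspaces in [11], and are combined by Rademacher–Menshov chaining [12]. Finally, branched transport with exponent $\beta$ can irrigate a $d$-dimensional volume exactly when $\beta>1-1/d$ [13], [14]. We show that the iteration is governed by such a problem with $\beta=2/3$. All the estimates needed are proved below.

Section II formulates the problem and Section III gives two applications. Section IV states the algorithms and the theorems, which are proved in Section V. Section VI concludes.

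*Notation:* We write $\mathcal I_m=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $P_{\mathcal A}$ and $\operatorname{dist}(\cdot,\mathcal A)$ for the projection onto and the distance to a set $\mathcal A$. The positive constants $C$ and $c$ may change from line to line. They depend only on the parameters $d,\Lambda,\eta,T$ introduced below.

## II. Problem Formulation

The agents are the vertices of a connected undirected graph $\mathcal G$ on $\mathcal I_m$, $m\ge2$. Let $B(i,\ell)$ be the set of agents within $\ell$ hops of $i$. Agent $i$ owns $x_i\in\mathbb R^{n_i}$ and the constraint
$$(x_j)_{j\in\mathcal S_i}\in\mathcal F_i,$$
where $i\in\mathcal S_i\subseteq B(i,1)$ and $\mathcal F_i$ is closed and convex.

As in [1], agent $i$ keeps a copy $x_{ji}$ of $x_j$ for each $j\in\mathcal S_i$, with $x_{ii}=x_i$. The holders of $x_j$ form the set $\mathcal H_j=\{i:j\in\mathcal S_i\}$. The vector $\mathbf x$ of all copies can be grouped by holder or by variable:
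$$\mathbf x_i=(x_{ji})_{j\in\mathcal S_i},\qquad \tilde{\mathbf x}_j=(x_{ji})_{i\in\mathcal H_j}.$$
The solution set is $\mathcal X=\mathcal A_1\cap\mathcal A_2$, where
$$\mathcal A_1=\{\mathbf x:\mathbf x_i\in\mathcal F_i\ \forall i\},\qquad \mathcal A_2=\{\mathbf x:x_{ji}=x_{jj}\ \forall j,\ \forall i\in\mathcal H_j\}.$$
With $\delta_i(\mathbf x)=\operatorname{dist}(\mathbf x_i,\mathcal F_i)$, the largest local residual is
$$\operatorname{res}(\mathbf x)=\max_{i\in\mathcal I_m,\ j\in\mathcal S_i}\max\{\delta_i(\mathbf x),\|x_{ji}-x_{jj}\|\}.$$

*Assumption 1 (Growth):* There are real numbers $d,\Lambda\ge1$ such that $|B(i,\ell)|\le\Lambda\ell^d$ for all $i$ and all $\ell\ge1$.

In particular, $|\mathcal S_i|,|\mathcal H_j|\le\Lambda$. We call $\mathcal G$ *$d$-dimensional* if in addition $|B(i,\ell)|\ge\ell^d/\Lambda$ for all $i$ and $1\le\ell\le\operatorname{diam}\mathcal G$. The grids $\{1,\dots,L\}^d$ are examples, with $\Lambda$ independent of $L$. This extra property is used only for the lower bounds.

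*Assumption 2 (Local Margin):* There are $\hat{\mathbf x}\in\mathcal X$, $r>0$ and $\kappa\ge2$ such that each $\mathcal F_i$ contains the closed ball of radius $r$ about $\hat{\mathbf x}_i$, and the initial guess satisfies $\|x^0_{ji}-\hat x_j\|\le\kappa r$ for every copy.

The sets $\mathcal F_i$ may be unbounded, and $\hat{\mathbf x}$ is unknown to the agents.

*Problem 1:* Under Assumptions 1 and 2, determine how many rounds of projection and consensus are needed until every agent is accurate.

## III. Application Examples

### A. Linear Equations with a Tolerance

Let $Ax=b$ be consistent, with rows $a_i^\top$ of unit norm supported on $B(i,1)$. Suppose agent $i$ requires $|a_i^\top x-b_i|\le r$. Any exact solution then has margin $r$, whatever the condition number of $A$. The parameter $\kappa$ bounds the initial componentwise error in units of the tolerance.

### B. Network Localization

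Consider sensors in $\mathbb R^d$, $d\in\{2,3\}$, with separation at least $s$ and sensing range $R$. A packing argument gives Assumption 1 with $\Lambda=(1+2R/s)^d$.

Suppose bearings are measured with error at most $\vartheta\in(0,\pi/4]$, and $x_j-x_i$ is required to lie in the cone of half-angle $2\vartheta$ about the measured direction. Anchor positions enter as constants. The true configuration then has margin $r=s\sin\vartheta/\sqrt2$. Theorem 1 below applies to finding a configuration consistent with the measurements.

## IV. Algorithms and Their Convergence Rates

### A. Synchronous and Asynchronous Algorithms

Round $t$ consists of two operations.

(i) (Relaxed projection)
$$\mathbf z_i^t=\mathbf x_i^t+\mathbf e_i^t,\qquad \mathbf e_i^t=\alpha_i^t\big(P_{\mathcal F_i}(\mathbf x_i^t)-\mathbf x_i^t\big).\tag{1}$$

(ii) (Consensus)
$$x_{ji}^{t+1}=\sum_{l\in\mathcal H_j}[W_j^t]_{il}\,z_{jl}^t,\qquad i\in\mathcal H_j.\tag{2}$$

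*Assumption 3 (Schedule):* There are $\eta\in(0,1]$ and an integer $T\ge1$ with the following properties.

(a) Each $\alpha_i^t$ lies in $\{0\}\cup[\eta,2-\eta]$. Each $W_j^t$ is doubly stochastic with positive diagonal, and its positive entries are at least $\eta$.

(b) In any $T$ consecutive rounds, each agent $i$ has $\alpha_i^t\ne0$ at least once, and each pair $j\in\mathcal I_m$, $l\in\mathcal H_j$ has $[W_j^t]_{jl}>0$ at least once.

Algorithm 1 of [1] is the case of equal weights and $T=1$. Under the hypotheses made there, Algorithms 2–4 also have the form (1)–(2). They satisfy Assumption 3 when their updates recur at bounded intervals.

*Theorem 1:* Under Assumptions 1–3, the iterates converge to some $\mathbf x^*\in\mathcal X$, and for all $t\ge0$,
$$\max_j\|\tilde{\mathbf x}_j^t-\tilde{\mathbf x}_j^*\|\le r\,\tau^3e^{-t/\tau},\qquad \tau=C\kappa^2\min\{m,\overline m\},\tag{3}$$
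where
$$\overline m=\begin{cases}(\kappa\log\kappa)^{2d/(3-d)},&d<3,\\ \exp(C\kappa^2\log^2\kappa),&d=3,\\ \infty,&d>3.\end{cases}$$

Hence $\tau\log(\tau^3/\epsilon)$ rounds bring every agent within $\epsilon r$ of one common solution. For $d\le3$ this number is bounded independently of $m$.

*Theorem 2:* Let $\mathcal G$ be any $d$-dimensional network, and let $r>0$ and $\kappa\ge C$. There are sets $\mathcal S_i$, constraints consisting of at most two linear inequalities per agent, and an initial guess in $\mathcal A_2$, satisfying Assumption 2, such that under every schedule obeying Assumption 3,
$$\operatorname{res}(\mathbf x^t)>r\quad\text{for all }t\le c\kappa^2\min\{m,\underline m\},$$
where
$$\underline m=\begin{cases}\kappa^{2d/(3-d)},&d<3,\\ \exp(c\kappa^{2/3}),&d=3,\\ \infty,&d>3.\end{cases}$$
Moreover, the limit satisfies $\|x_j^*-\hat x_j\|\ge c\kappa r\min\{m,\underline m\}^{1/2}$ for some agent $j$.

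The residual is at most $2\sqrt\Lambda$ times the left side of (3). The two theorems therefore give the table of Section I and the following dichotomy.

*Corollary 1:* Fix $d,\Lambda,\eta,T$ with $\eta\le1/\Lambda$, a sufficiently large $\kappa$, and a family of $d$-dimensional networks of unbounded size. Under Assumptions 2 and 3, the worst-case number of rounds needed to reach $\operatorname{res}(\mathbf x^t)\le r$ is bounded over the family if and only if $d\le3$.

*Remark 1:* The intuition is as follows, with $r=1$. A chain of $\ell$ constraints can pass on squared error with little loss only if its variables have size about $\ell$. This ties up a squared error of order $\ell^3$, while the surrounding region supplies $\kappa^2\ell^d$. Concentration can continue at all scales only when $d>3$.

### B. Clipped Synchronous Algorithm

Suppose the agents know the radius $\kappa r$, and let $\mathbf x^0\in\mathcal A_2$. Let $\mathcal B_j$ be the closed ball of radius $\kappa r$ about $x_j^0$. Take $\alpha_i^t=1$ and replace (2) by
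$$x_{ji}^{t+1}=P_{\mathcal B_j}\Big(\frac1{|\mathcal H_j|}\sum_{l\in\mathcal H_j}z_{jl}^t\Big),\qquad i\in\mathcal H_j.\tag{4}$$
This requires no additional communication.

*Theorem 3:* Under Assumptions 1 and 2, for every $d$, the clipped iterates converge to some $\mathbf x^*\in\mathcal X$ with
$$\max_j\|x_j^t-x_j^*\|\le r\tau^{d+1}e^{-t/\tau},\qquad\tau=C\kappa^{d+2}.$$

The threshold in Corollary 1 is thus a property of the iteration (1)–(2), and does not apply to all distributed algorithms.

## V. Convergence Proof

After a translation and a scaling, we assume $\hat{\mathbf x}=0$ and $r=1$.

We begin with the effect of one round. Let $\mathbf p=P_{\mathcal F_i}(\mathbf x_i^t)$. If $\alpha_i^t\ne0$, then for any $\mathbf y$,
$$\|\mathbf z_i^t-\mathbf y_i\|^2-\|\mathbf x_i^t-\mathbf y_i\|^2=-\frac{2-\alpha_i^t}{\alpha_i^t}\|\mathbf e_i^t\|^2+2\langle\mathbf e_i^t,\mathbf p-\mathbf y_i\rangle.$$
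Every $\mathbf w\in\mathcal F_i$ satisfies $\langle\mathbf e_i^t,\mathbf p-\mathbf w\rangle\le0$. Hence
$$\|\mathbf z_i^t-\mathbf y_i\|^2-\|\mathbf x_i^t-\mathbf y_i\|^2\le-\tfrac\eta2\|\mathbf e_i^t\|^2+2\langle\mathbf e_i^t,\mathbf w-\mathbf y_i\rangle,\tag{5}$$
which also holds when $\alpha_i^t=0$.

For $\mathbf y\in\mathcal A_2$, the variance identity for each row of $W_j^t$, summed over the rows, gives
$$\|\tilde{\mathbf z}_j^t-\tilde{\mathbf y}_j\|^2-\|\tilde{\mathbf x}_j^{t+1}-\tilde{\mathbf y}_j\|^2=q_j^t:=\sum_{i,l\in\mathcal H_j}[W_j^t]_{il}\|z_{jl}^t-x_{ji}^{t+1}\|^2.\tag{6}$$
Put $g_i^t=\|\mathbf e_i^t\|^2+q_i^t$. For $\mathbf y\in\mathcal X$, taking $\mathbf w=\mathbf y_i$ yields
$$\|\mathbf x^{t+1}-\mathbf y\|^2\le\|\mathbf x^t-\mathbf y\|^2-\tfrac\eta2\sum_ig_i^t.\tag{7}$$
In particular,
$$\|\mathbf x^s-\mathbf x^t\|\le2\operatorname{dist}(\mathbf x^t,\mathcal X),\qquad s\ge t.\tag{8}$$

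*Lemma 1:* Let $\mathbf v^s=P_{\mathcal A_2}(\mathbf x^s)$. For all $i$ and $s$,
$$\|\tilde{\mathbf x}_i^{s+1}-\tilde{\mathbf x}_i^s\|^2\le C\sum_{l\in B(i,1)}g_l^s,$$
$$\|\tilde{\mathbf x}_i^s-\tilde{\mathbf v}_i^s\|^2+\delta_i(\mathbf v^s)^2\le C\sum_{t=s}^{s+T-1}\sum_{l\in B(i,2)}g_l^t.$$

*Proof:* A copy $x_{jl}$ moves by at most $\|\mathbf e_l^t\|$ in (1). Since $[W_j^t]_{ll}\ge\eta$, it moves by at most $(q_j^t/\eta)^{1/2}$ in (2). This proves the first bound.

Let $G$ be the double sum, and take $j\in\mathcal S_i$ and $l\in\mathcal H_j$. During the $T$ rounds, $x_{jl}$ stays within $C\sqrt G$ of $x_{jl}^s$. In one of these rounds $[W_j^t]_{jl}\ge\eta$, and then $\|z_{jl}^t-z_{jj}^t\|\le2(G/\eta)^{1/2}$ by (6). So at time $s$, all copies of $x_j$ are within $C\sqrt G$ of their mean.

In one of the rounds $\alpha_i^t\ge\eta$, and then $\delta_i(\mathbf x^t)\le\sqrt G/\eta$. The triangle inequality gives the second bound. ■

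### A. A Metric Adapted to the Trajectory

Given *amplitudes* $A_j\ge1$, call $\mathbf y$ *dominated* if $\|\tilde{\mathbf y}_j\|\le A_j$ for all $j$. If $\mathbf x^s$ is dominated, so is $\mathbf v^s$. Set
$$H_i=8\sqrt\Lambda\max_{j\in B(i,1)}A_j,$$
so that $\|\mathbf y_i\|\le H_i/8$ for dominated $\mathbf y$.

Give each edge $\{i,j\}$ of $\mathcal G$ the length $1/\max\{H_i,H_j\}$, and let $\rho$ be the resulting path metric. For each agent $k$ define
$$\phi_j^k=e^{-\rho(k,j)},\qquad \|\mathbf y\|_{(k)}^2=\sum_j\phi_j^k\|\tilde{\mathbf y}_j\|^2.$$
The *effective size* of the network is
$$Z=\max_k\sum_j\phi_j^k\in[1,m].$$
Note that $\|\mathbf x^0\|_{(k)}^2\le\Lambda\kappa^2Z$. For adjacent $i$ and $j$,
$$|\phi_j^k-\phi_i^k|\le(e^{1/H_i}-1)\phi_i^k\le2\phi_i^k/H_i.\tag{9}$$
In particular, the weights of agents at most two hops apart differ by a bounded factor.

*Lemma 2:* Fix $k$ and put $D^t=\sum_i\phi_i^k(\|\mathbf e_i^t\|+g_i^t)$. If $\mathbf x^t$ and $\mathbf y\in\mathcal A_2$ are dominated, then

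(a) $\|\mathbf x^{t+1}\|_{(k)}^2\le\|\mathbf x^t\|_{(k)}^2-\frac\eta2D^t$;

(b) $\|\mathbf x^{t+1}-\mathbf y\|_{(k)}^2\le\|\mathbf x^t-\mathbf y\|_{(k)}^2+D^t+\sum_i\phi_i^k\delta_i(\mathbf y)^2$.

*Proof:* We drop the superscripts. The projection of agent $i$ changes $\|\mathbf x-\mathbf y\|_{(k)}^2$ by
$$\sum_{j\in\mathcal S_i}\phi_j\langle e_{ji},\,x_{ji}+z_{ji}-2y_{ji}\rangle.$$
By (5), $\|\mathbf z_i\|\le\|\mathbf x_i\|$, so $\|\mathbf x_i+\mathbf z_i-2\mathbf y_i\|\le H_i/2$. By (9), replacing each $\phi_j$ by $\phi_i$ causes an error of at most $\phi_i\|\mathbf e_i\|$. By (5), the change is therefore at most
$$\phi_i\big(\|\mathbf e_i\|-\tfrac\eta2\|\mathbf e_i\|^2+2\langle\mathbf e_i,\mathbf w-\mathbf y_i\rangle\big),\qquad\mathbf w\in\mathcal F_i.$$

For (a), take $\mathbf y=0$ and, if $\mathbf e_i\ne0$, $\mathbf w=-\mathbf e_i/\|\mathbf e_i\|$. This point lies in $\mathcal F_i$ by Assumption 2. For (b), take $\mathbf w=P_{\mathcal F_i}(\mathbf y_i)$ and use $2\|\mathbf e_i\|\delta_i(\mathbf y)\le\|\mathbf e_i\|^2+\delta_i(\mathbf y)^2$. In both cases, the consensus step subtracts a further $\sum_j\phi_jq_j$ by (6). ■

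*Lemma 3:* Let $\mathbf v\in\mathcal A_2$ be dominated. There are $\theta_j\in[0,1]$ such that $\tilde{\mathbf y}_j=(1-\theta_j)\tilde{\mathbf v}_j$ defines a point $\mathbf y\in\mathcal X$ with
$$\|\mathbf v-\mathbf y\|^2\le4\sum_k\delta_k(\mathbf v)^2\|\mathbf v\|_{(k)}^2.$$

*Proof:* Take $\theta_j=\min\{1,\max_k2\delta_k(\mathbf v)\phi_j^k\}$. As in (9), $|\theta_j-\theta_i|\le2\theta_i/H_i$ for $j\in\mathcal S_i$. Hence
$$\|\mathbf y_i-(1-\theta_i)\mathbf v_i\|\le\theta_i/4.$$
Also $(1-\theta_i)\delta_i(\mathbf v)\le\theta_i/2$. Thus $\mathbf y_i$ is within $\theta_i$ of $(1-\theta_i)\mathcal F_i$. Since $\mathcal F_i$ is convex and contains the unit ball, $\mathbf y_i\in\mathcal F_i$. The estimate follows from $\theta_j^2\le4\sum_k\delta_k(\mathbf v)^2\phi_j^k$. ■

*Lemma 4:* If $\mathbf x^0,\dots,\mathbf x^t$ are dominated, then
$$\operatorname{dist}(\mathbf x^t,\mathcal X)\le C\|\mathbf x^0\|\exp\big(-ct/(\kappa^2Z)\big).$$

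*Proof:* For $s\le t$, Lemma 2(a) gives $\|\mathbf v^s\|_{(k)}^2\le\|\mathbf x^s\|_{(k)}^2\le\Lambda\kappa^2Z$ for all $k$. By Lemma 3, Lemma 1 and (7),
$$\begin{aligned}\operatorname{dist}(\mathbf x^s,\mathcal X)^2&\le2\|\mathbf x^s-\mathbf v^s\|^2+8\Lambda\kappa^2Z\sum_k\delta_k(\mathbf v^s)^2\\&\le C\kappa^2Z\big(\operatorname{dist}(\mathbf x^s,\mathcal X)^2-\operatorname{dist}(\mathbf x^{s+T},\mathcal X)^2\big).\end{aligned}$$
Iterate over $s=0,T,2T,\dots$, using that the distance is nonincreasing. ■

### B. Bounding the Effective Size

The amplitudes must dominate the whole trajectory, and different agents may peak at different times. The next lemma shows that this costs only a logarithmic factor.

*Lemma 5:* Let $N=2^n$, $n\ge1$. If $\mathbf x^0,\dots,\mathbf x^N$ are dominated, then for every $k$,
$$\sum_j\phi_j^k\max_{t\le N}\|\tilde{\mathbf x}_j^t\|^2\le C\kappa^2n^2Z.$$

*Proof:* Put $E=\|\mathbf x^0\|_{(k)}^2$. By Lemma 2(a), $\sum_{t<N}D^t\le2E/\eta$. We claim that for each $h\in\{1,2,4,\dots,N\}$,
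$$\sum_{u=0}^{N/h-1}\|\mathbf x^{(u+1)h}-\mathbf x^{uh}\|_{(k)}^2\le CE.\tag{10}$$
Lemma 1 gives $\|\mathbf x^{t+1}-\mathbf x^t\|_{(k)}^2\le CD^t$. This proves (10) for $h\le T$ by the Cauchy–Schwarz inequality.

Let $h>T$. The term $u=0$ is at most $4E$. For $u\ge1$, put
$$\Delta_u=\sum_{t=(u-1)h}^{(u+1)h-1}D^t.$$
By averaging, some integer $s\in[(u-1)h,uh)$ satisfies $\sum_{t=s}^{s+T-1}D^t\le T\Delta_u/h$. Summing Lemma 1 with the weights $\phi_i^k$ gives
$$\|\mathbf x^s-\mathbf v^s\|_{(k)}^2+\sum_i\phi_i^k\delta_i(\mathbf v^s)^2\le C\Delta_u/h.$$
Now apply Lemma 2(b) with $\mathbf y=\mathbf v^s$ for at most $2h$ rounds. We obtain
$$\|\mathbf x^t-\mathbf v^s\|_{(k)}^2\le C\Delta_u,\qquad s\le t\le(u+1)h.$$
The $u$-th term of (10) is therefore at most $C\Delta_u$. Since $\sum_u\Delta_u\le4E/\eta$, (10) follows.

Every interval $[0,t)$ with $t\le N$ is a disjoint union of dyadic intervals of distinct lengths. Hence
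$$\max_{t\le N}\|\tilde{\mathbf x}_j^t\|\le\|\tilde{\mathbf x}_j^0\|+\sum_h\Big(\sum_u\|\tilde{\mathbf x}_j^{(u+1)h}-\tilde{\mathbf x}_j^{uh}\|^2\Big)^{1/2}.$$
There are $n+1$ values of $h$. Minkowski's inequality and (10) bound the sum in the statement by $Cn^2E\le C\kappa^2n^2Z$. ■

The dimension enters through the following geometric fact.

*Lemma 6:* Suppose $K\ge2$ and $\sum_j\phi_j^kA_j^2\le KZ$ for every $k$. Then
$$Z\le\Psi(K):=\begin{cases}CK^{d/(3-d)},&d<3,\\ \exp\big(C(K\log^2K)^{1/3}\big),&d=3.\end{cases}$$

*Proof:* Choose $o$ with $\sum_j\phi_j^o=Z$, and a shortest-path tree for $\rho$ rooted at $o$. For $j\ne o$, let $1/a_j$ be the length of the edge from $j$ to its parent. Since $a_j\le8\sqrt\Lambda\max_{l\in B(j,2)}A_l$,
$$\sum_{j\ne o}\phi_j^ka_j^2\le CKZ\quad\text{for every }k.\tag{11}$$

Consider a segment of a tree path to $o$ that has $p$ edges and length at most $2$. If $k$ is one of its ends, then $\phi_j^k\ge e^{-2}$ along it. Hölder's inequality over its edges and (11) give
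$$p\le\Big(\sum a_j^2\Big)^{1/3}\Big(\sum a_j^{-1}\Big)^{2/3}\le C(KZ)^{1/3}.$$
Edges have length at most $1$, so a path of length at most $s$ splits into at most $s+1$ such segments. Let $\mathcal T(s)$ be the subtree $\{j:\rho(o,j)\le s\}$ and $\nu(s)$ its number of vertices. By Assumption 1,
$$\nu(s)\le C(1+s)^d(KZ)^{d/3},\qquad\text{while}\qquad Z=\int_0^\infty e^{-s}\nu(s)\,ds.\tag{12}$$
Thus $Z\le C(KZ)^{d/3}$, which settles $d<3$.

Let $d=3$. We may assume $Z\ge16$. By (12), for a suitable $s_0=C\log K$, the range $s>s_0$ contributes at most $Z/4$ to the integral. So does the range where $\nu(s)<Z/4$. The remaining set
$$\mathcal J=\{s\in[0,s_0]:\nu(s)\ge Z/4\}$$
therefore contributes at least $Z/2$.

Fix $s\in\mathcal J$. Let $f_j$ count the descendants of $j$ in $\mathcal T(s)$, including $j$ itself. With sums over $\mathcal T(s)\setminus\{o\}$, put $Q(s)=\sum a_j^2$ and note that
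$$\sum f_j/a_j=\sum\rho(o,j)\le s_0\nu(s).$$
Lemma 7 in the Appendix and Hölder's inequality give
$$c\,\nu(s)\log\nu(s)\le\sum f_j^{2/3}\le Q(s)^{1/3}\big(s_0\nu(s)\big)^{2/3}.$$
Since $\nu(s)\ge\sqrt Z$, we get $Q(s)\ge c\,\nu(s)s_0^{-2}\log^3Z$. Finally, by (11),
$$CKZ\ge\sum_{j\ne o}\phi_j^oa_j^2=\int_0^\infty e^{-s}Q(s)\,ds\ge cZs_0^{-2}\log^3Z.$$
Hence $\log^3Z\le CK\log^2K$. ■

### C. Proof of the Upper Bounds

*Proof of Theorem 1:* By (7) the trajectory is bounded, so some amplitudes dominate all of it. Lemma 4 with $Z\le m$, together with (8), shows convergence to some $\mathbf x^*\in\mathcal X$, with
$$\|\mathbf x^t-\mathbf x^*\|\le C\kappa\sqrt m\,e^{-ct/(\kappa^2m)}.$$
This is (3) with $\tau=C\kappa^2m$. The right side of (3) increases with $\tau$, so it remains to prove it with $\tau=C\kappa^2\overline m$ when $d\le3$.

*Localization.* Fix the constraints and the schedule. Call $\zeta$ *admissible at time $t$* if, for every initial guess with all $\|x_{ji}^0\|\le\kappa$, the iterates up to time $t$ are dominated by some amplitudes with $Z\le\zeta$. For such $\zeta$ we claim that
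$$\|\tilde{\mathbf x}_j^{t+1}-\tilde{\mathbf x}_j^t\|\le C\kappa(t+1)^{d/2}\exp\big(-ct/(\kappa^2\zeta)\big)\quad\text{for all }j.\tag{13}$$
Indeed, $\tilde{\mathbf x}_j^{t+1}$ is determined by the vectors $\tilde{\mathbf x}_l^t$ with $l\in B(j,2)$. So the left side is unchanged if we reset $\tilde{\mathbf x}_l^0$ to zero for all $l\notin B(j,2t+2)$. The new initial guess has norm at most $C\kappa(t+1)^{d/2}$. Lemma 4 and (8), applied to its trajectory, give (13).

*Uniform amplitudes.* For $t\ge2$, let $N$ be the power of two in $[t,2t)$, and take $A_j=1+\max_{s\le N}\|\tilde{\mathbf x}_j^s\|$. By Lemmas 5 and 6, these amplitudes have
$$Z\le\zeta(t):=\Psi(C\kappa^2\log^2t).$$
Thus $\zeta(t)$ is admissible at time $t$.

If $d<3$, then $\kappa^2\zeta(t)\le\sqrt t$ whenever $\log t\ge C\log\kappa$. If $d=3$, the same inequality holds whenever $\log t\ge C\kappa^2\log^2(\kappa\log t)$, and hence, with a larger $C$, whenever $\log t\ge C\kappa^2\log^2\kappa$.

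For these $t$, the right side of (13) is at most $Ct^2e^{-c\sqrt t}$, which is summable. Consequently there is a power of two $N_0$, independent of the initial guess, such that
$$\sum_{t\ge N_0}\|\tilde{\mathbf x}_j^{t+1}-\tilde{\mathbf x}_j^t\|\le1\quad\text{for all }j,\qquad \kappa^2\zeta(N_0)\le\sqrt{N_0}.$$
It satisfies $\log N_0\le C\log\kappa$ if $d<3$, and $\log N_0\le C\kappa^2\log^2\kappa$ if $d=3$.

*Exponential rate.* The amplitudes $1+\max_{s\le N_0}\|\tilde{\mathbf x}_j^s\|$ now dominate the entire trajectory. Hence $\zeta(N_0)$ is admissible at all times, and in both cases $\zeta(N_0)\le C\overline m$. With $\tau_0=C\kappa^2\overline m$, summing (13) gives
$$\|\tilde{\mathbf x}_j^t-\tilde{\mathbf x}_j^*\|\le C\kappa\sum_{s\ge t}(s+1)^{3/2}e^{-2s/\tau_0}\le C\kappa\tau_0^{5/2}e^{-t/\tau_0}.$$
Since $\kappa\le\sqrt{\tau_0}$, (3) holds with $\tau=C\tau_0$. ■

### D. Proof of the Lower Bounds

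We construct a tree of constraints that forces a fixed fraction of the squared error into one coordinate, which can be filled only slowly.

*Proof of Theorem 2:* Put $\varepsilon=1/(144\Lambda)$ and assume $\kappa\ge1/\varepsilon$. Let $c_0>0$ be a small constant, fixed below. Let $J\ge0$ be the largest integer with
$$L:=2^J\le\operatorname{diam}\mathcal G,\qquad\Sigma:=\sum_{k=0}^J2^{k(1-d/3)}\le c_0\kappa^{2/3}.\tag{14}$$
It exists for large $\kappa$.

One of the two conditions fails for $J+1$. If the first fails, then $m\le\Lambda(2L)^d$. If the second fails, then $L^{3-d}\ge c\kappa^2$ for $d<3$, and $J+2>c_0\kappa^{2/3}$ for $d=3$. For $d>3$ and large $\kappa$ the second cannot fail. In all cases,
$$L^d\ge c\min\{m,\underline m\}.\tag{15}$$

*The tree.* Fix an agent $o$, and set $V_0=B(o,L)$ and $V_{J+1}=\{o\}$. For $1\le k\le J$, let $V_k$ be a maximal subset of $B(o,L)$ whose points are more than $2^k$ hops apart. The balls of radius $2^{k-1}$ about these points are disjoint and lie in $B(o,2L)$. Hence $|V_k|\le C(L/2^k)^d$ for $0\le k\le J$.

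For each such $k$, join every point of $V_k$ to a nearest point of $V_{k+1}$ by a shortest path, which has at most $2^{k+1}$ edges. Let $U_k$ be the set of vertices of these paths. Put $U=\bigcup_kU_k$ and $M=\kappa^2|U|$. Then
$$|U_k|\le CL^d2^{k(1-d)},\qquad|U|\ge\max\{2,L^d/\Lambda\}.$$

Let $b_k=2^{kd/3}\Sigma/\varepsilon$. If $c_0$ is small enough, (14) gives
$$\sum_k2^k/b_k=\varepsilon,\qquad\sum_k|U_k|b_k^2\le CL^d\Sigma^3/\varepsilon^2\le M.$$
Introduce an extra index $\star$ and define
$$h_o=1/\varepsilon,\qquad h_\star=\sqrt M,\qquad h_j=\max\Big\{\kappa,\max_{k:\,j\in U_k}b_k\Big\}\quad(j\in U\setminus\{o\}).$$
All these numbers are at least $1/\varepsilon$, and their squares sum to at most $3M$.

Give each edge $\{i,j\}$ inside $U$ the length $\gamma_{ij}=(h_i^{-2}+h_j^{-2})^{1/2}$. From any vertex of $U$, follow the constructed paths through increasing levels until the first visit to $o$. This walk has length at most $\varepsilon+\sum_k2^{k+2}/b_k=5\varepsilon$.

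Let $\pi(j)$ be the parent of $j$ in a shortest-path tree on $U$ for these lengths, rooted at $o$. Set $\pi(o)=\star$, with $\gamma_{o\star}\le2\varepsilon$ defined by the same formula. Every tree path to $\star$ has length at most $7\varepsilon$.

*The instance.* Agent $o$ owns a variable in $\mathbb R^2$, whose coordinates are indexed by $o$ and $\star$. All other variables are scalar. Take $\mathcal S_i=\{i,\pi(i)\}$ for $i\in U\setminus\{o\}$, and $\mathcal S_i=\{i\}$ otherwise. Agents outside $U$ are unconstrained, and agent $i\in U$ has the constraint
$$\Big|\frac{x_i}{h_i}-\frac{x_{\pi(i)}}{h_{\pi(i)}}\Big|\le\gamma_{i\pi(i)}.\tag{16}$$
This is a slab of half-width $1$ about the origin.

Initialize all copies of the coordinates $j\in U\setminus\{o\}$ to $\kappa$, and all others to $0$. Assumption 2 holds with $\hat{\mathbf x}=0$ and $r=1$, and $\|\mathbf x^0\|^2\le\Lambda M$.

*An invariant.* Let $\sigma_j^t$ be the sum of all copies of coordinate $j$. Consensus steps preserve each $\sigma_j$. A projection onto (16) moves the two coordinates along $(1/h_i,-1/h_{\pi(i)})$. Therefore
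$$\sum_{j\in U\cup\{\star\}}h_j\sigma_j^t=\sum_{j\in U\cup\{\star\}}h_j\sigma_j^0\ge\kappa^2(|U|-1)\ge M/2.\tag{17}$$

Suppose $\operatorname{res}(\mathbf x^t)\le1$, and let $u_j$ be the owner's value of coordinate $j$ divided by $h_j$. Allowing for the violation of (16) and the disagreement between copies, we have $|u_i-u_{\pi(i)}|\le3\gamma_{i\pi(i)}$. Hence $u_j\le u_\star+21\varepsilon$, and every copy of coordinate $j$ is at most $h_j(u_\star+22\varepsilon)$. By (17),
$$u_\star+22\varepsilon\ge\frac{M/2}{3\Lambda M}=24\varepsilon.$$
So $u_\star\ge2\varepsilon$, and every copy of coordinate $\star$ is at least $\varepsilon h_\star$. In particular, $\sigma_\star^t\ge\varepsilon\sqrt M$.

*The time required.* The sum $\sigma_\star$ starts at zero and changes only when agent $o$ projects. In round $s$ it changes by at most $\|\mathbf e_o^s\|h_o/h_\star$. By the Cauchy–Schwarz inequality and (7),
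$$\varepsilon^2M\le\sum_{s<t}\|\mathbf e_o^s\|\le(2\Lambda Mt/\eta)^{1/2}.$$
Thus $t\ge\eta\varepsilon^4M/(2\Lambda)$. With (15), this proves the first assertion.

The limit exists by Theorem 1, satisfies (17), and has zero residual. Its coordinate $\star$ is therefore at least $2\varepsilon\sqrt M$, which proves the second assertion. ■

### E. Convergence Proof of the Clipped Algorithm

*Proof of Theorem 3:* Let $\mathcal A_3=\{\mathbf x\in\mathcal A_2:x_j\in\mathcal B_j\ \forall j\}$ and $\mathcal X'=\mathcal A_1\cap\mathcal A_3$. The iteration is $\mathbf x^{t+1}=P_{\mathcal A_3}(P_{\mathcal A_1}(\mathbf x^t))$, and $0\in\mathcal X'$.

The constant amplitudes $A_j=2\sqrt\Lambda\kappa$ dominate all of $\mathcal A_3$. Every edge then has length $1/(16\Lambda\kappa)$, so $Z\le C\kappa^d$ by Assumption 1. Since $0\in\mathcal B_j$, the point that Lemma 3 constructs from $\mathbf x^t$ lies in $\mathcal X'$. Using also the firm nonexpansiveness of projections,
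$$\begin{aligned}\operatorname{dist}(\mathbf x^t,\mathcal X')^2&\le C\kappa^{d+2}\operatorname{dist}(\mathbf x^t,\mathcal A_1)^2\\&\le C\kappa^{d+2}\big(\operatorname{dist}(\mathbf x^t,\mathcal X')^2-\operatorname{dist}(\mathbf x^{t+1},\mathcal X')^2\big).\end{aligned}$$
Hence the iterates converge to a point of $\mathcal X'$, and
$$\|\mathbf x^{t+1}-\mathbf x^t\|\le2\|\mathbf x^0\|e^{-ct/\kappa^{d+2}}.$$

Resetting the initial values and ball centers outside $B(j,2t+2)$ to zero does not affect $x_j^t$ or $x_j^{t+1}$. Therefore
$$\|x_j^{t+1}-x_j^t\|\le C\kappa(t+1)^{d/2}e^{-ct/\kappa^{d+2}}.$$
Summing over the rounds from $t$ onward completes the proof. ■

## VI. Conclusion and Future Works

For constraints with a uniform margin and updates at bounded intervals, the projection–consensus algorithms of [1] have a size-independent worst-case running time exactly up to dimension three. Above that dimension, the linear dependence on the network size is real, and clipping removes it in the synchronous case.

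The worst-case number of rounds has been determined up to logarithmic factors for every $d\ne3$. At $d=3$, the exponents $\kappa^{2/3}$ and $\kappa^2\log^2\kappa$ do not match. Schedules with unbounded gaps also remain open, since Lemma 5 uses the bound $T$.

## Appendix: An Inequality for Trees in Networks of Cubic Growth

The following is a discrete form of the failure of irrigability at the critical exponent [14].

*Lemma 7:* Let Assumption 1 hold with $d=3$. Let $\mathcal T$ be a subtree of $\mathcal G$ with $\nu$ vertices and root $o$, and let $f_j$ count the descendants of $j$, including $j$. Then
$$S:=\sum_{j\in\mathcal T\setminus\{o\}}f_j^{2/3}\ge c\,\nu\log\nu.$$

*Proof:* For $1\le u<\nu$, the set $\mathcal T_u=\{j:f_j>u\}$ is a subtree containing $o$. Let $b(u)$ be its number of edges, and let $p(u)=\sum_{j:f_j\le u}f_j$. The quantity $p(u)$ equals the sum, over all vertices, of the number of tree edges separating the vertex from $\mathcal T_u$. Exchanging sums and integrals gives
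$$\int_1^\nu\big(u^{2/3}b(u)+u^{-1/3}p(u)\big)\frac{du}u\le\tfrac32S+3S.\tag{18}$$

Put $\ell=\lceil u^{1/3}\rceil$. A walk with $2b(u)$ edges visits all of $\mathcal T_u$. So the $\ell$-hop neighborhood of $\mathcal T_u$ in $\mathcal G$ is covered by at most $1+2b(u)/\ell$ balls of radius $2\ell$. It therefore has at most $64\Lambda(u+u^{2/3}b(u))$ vertices.

Suppose $u\le\nu/(256\Lambda)$. Then either $u^{2/3}b(u)\ge\nu/(256\Lambda)$, or at least $\nu/2$ vertices of $\mathcal T$ lie outside this neighborhood. In the latter case $u^{-1/3}p(u)\ge\nu/2$.

Inserting this in (18) gives $S\ge c\,\nu\log(\nu/(256\Lambda))$. Together with $S\ge\nu-1$, this proves the lemma. ■
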